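\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\da}{\mathsf{a}}
\newcommand{\db}{\mathsf{b}}

\title{Exact asymptotics and confidence intervals for learned ISTA\\
trained on proportionally many samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence intervals for learned ISTA depend on the training set through a
remainder term of unknown size. We determine the limiting law of the trained
network when the signal dimension, the number of measurements and the number of
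training samples grow proportionally. All weight matrices and thresholds are
trained by backpropagation, and samples may be reused. We assume a fixed depth,
a fixed number of projected gradient steps on batches of proportional size,
generic thresholds, signals with i.i.d.\ symmetric entries, and an incoherent
measurement matrix, such as a Gaussian or subsampled Hadamard matrix. The law
gives the exact test error. For known positive noise level it also gives a
corrected debiasing step whose hit rates converge to the nominal level on and
off the support. For a variant of the network trained by stage-wise least
squares, we obtain the learning curve in closed form. The main tool is a state
evolution for computations that alternate products of large matrices with odd
entrywise nonlinearities.
\end{abstract}

\section{Introduction}

Unrolling turns an iterative reconstruction method into a trainable network.
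The standard example is learned ISTA (LISTA) \cite{GL,CLWY}, in which the
matrices and thresholds of iterative soft thresholding are fitted to pairs of
signals and measurements. In applications such as medical imaging, a
reconstruction should come with error bars. Hoppe, Mayrink Verdun, Laus,
Krahmer and Rauhut \cite{H23} constructed them by applying the correction of
the debiased LASSO to the output of LISTA. Their intervals rely on a remainder
term being negligible. They name three resources for making it small: the
number $m$ of measurements, the depth, and the number $n$ of training samples.

The role of $n$ remains implicit in that work. As its authors point out, the
available error bound concerns weights that exist, and these need not be the
weights that training finds. Moreover, a tenth of the $N$ signal entries are
nonzero in their experiments, and in this regime the remainder is not
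negligible for any estimator (Section~\ref{sec:related}). One therefore needs
the distribution of the trained network as a function of all three resources.

The obstacle is that a gradient step on $n\asymp N$ samples changes each weight
matrix at leading order, by a matrix whose rank is of order $N$. This change is
a nonlinear function of the samples, and the next step applies it to the same
samples. The usual state evolution follows finitely many vectors multiplied by
a fixed matrix and does not cover this situation.

\textbf{Contribution:}
We develop a state evolution whose iterates are large matrices, and use it to
follow the training of LISTA. Section~\ref{sec:background} fixes the
assumptions: i.i.d.\ symmetric signal entries, an incoherent measurement
matrix, generic thresholds, and a fixed number of layers and of projected
gradient steps. Section~\ref{sec:main} gives the limiting law of the trained
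network for batch sizes proportional to $N$. Section~\ref{sec:ci} derives
intervals with asymptotically exact hit rates, even if the test and training
distributions differ. Section~\ref{sec:n} shows that $n\asymp N$ is the scale
on which the weights are learned, and gives a closed-form learning curve for a
least-squares variant. The state evolution is stated and proved in
Section~\ref{sec:se}, and the other theorems are deduced in
Section~\ref{sec:proofs}.

\section{Background and related work}\label{sec:background}

\subsection{Sparse recovery}

We observe
\[
 b=Ax^*+\varepsilon,\qquad A\in\R^{m\times N},\qquad
 \varepsilon\sim\mathcal N(0,\sigma^2I).
\]
Throughout, $N\to\infty$, $m/N\to\delta\in(0,1)$, and $\sigma\ge0$ is fixed. We
write $Q=A^TA$ and use $\|\cdot\|$ for Euclidean and spectral norms. A
deterministic sequence of matrices $A$ is \emph{incoherent with spectrum $\mu$}
if $\sup_N\|A\|<\infty$ and
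\begin{equation}\label{eq:inc}
 \max_{i,j}\Big|(Q^r)_{ij}-1_{i=j}\int t^r\,d\mu(t)\Big|\to0
 \qquad\text{for every }r\ge1 .
\end{equation}
We assume this, with the normalization $\int t\,d\mu=1$. Thus our $A$ and
$\sigma$ are those of \cite{H23} divided by $\sqrt m$. Condition \eqref{eq:inc}
holds almost surely for i.i.d.\ $\mathcal N(0,1/m)$ entries, by orthogonal
invariance. It also holds almost surely for $m$ distinct random rows of a
Hadamard matrix divided by $\sqrt m$, by Hoeffding's inequality and
$Q^2=(N/m)Q$.

Training signals have i.i.d.\ entries with law $\pi$. The test signal $x^*$ has
i.i.d.\ entries with law $\pi'$, which may differ from $\pi$. Both laws are
symmetric with finite nonzero variance, as is the Bernoulli--Gaussian law of
\cite{H23}. All signals and noise vectors are independent.

\subsection{Learned ISTA}\label{sec:training}

Let $\St_\lambda(u)=\operatorname{sgn}(u)(|u|-\lambda)_+$. We use the coupled
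network of \cite{CLWY,H23}:
\begin{equation}\label{eq:lista}
 x^0=0,\qquad u^k=x^{k-1}+W_k(b-Ax^{k-1}),\qquad x^k=\St_{\lambda_k}(u^k),
 \qquad k=1,\dots,K.
\end{equation}
The initial thresholds are fixed and nonnegative. The initial weights are
$W_k=w_k(Q)A^T$ with continuous functions $w_k$, which includes ISTA. Let
$\Pi_\varrho$ truncate singular values at $\varrho$. This is the Frobenius
projection onto a spectral-norm ball, and we fix a ball containing the initial
weights.

The $n$ training pairs are split into a fixed number of batches of sizes $n_j$;
a single batch is allowed. Each of a fixed number of steps uses a prescribed
batch $j$ and depth $k'\le K$. With
$L=\frac1{2n_j}\sum_{(x,b)\in\text{batch }j}\|x^{k'}(b)-x\|^2$, it performs
\begin{equation}\label{eq:gd}
 W_k\leftarrow\Pi_\varrho\big(W_k-\eta\nabla_{W_k}L\big),\qquad
 \lambda_k\leftarrow\big(\lambda_k-\eta'N^{-1}\partial_{\lambda_k}L\big)_+ .
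\end{equation}
Gradients are computed by backpropagation with
$\St_\lambda'(u)=1_{|u|>\lambda}$. The step sizes may depend on the layer and
the step, but not on $N$. Both end-to-end and stage-wise schedules are covered.

The discontinuity of $\St_\lambda'$ requires a genericity condition. The proof
constructs, one layer and one forward pass at a time, a limit for $\lambda_k$
and a limit law for the entries of $u^k$. A run is \emph{regular} if none of
these laws, including those of the final pass on the test signal, has mass at
plus or minus the corresponding threshold. We allow deterministic offsets
$\zeta\ge0$ to be added to the thresholds before each pass. When they are
chosen successively, regularity excludes only countably many values of each
offset (Section~\ref{sec:pf12}). Arbitrarily small offsets therefore suffice.

\subsection{Debiasing and exact asymptotics}\label{sec:related}

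Following the debiased LASSO \cite{ZZ,vdG,JM}, the estimator of \cite{H23} is
\begin{equation}\label{eq:deb}
 u^{K+1}:=x^K+A^T(b-Ax^K)=x^*+A^T\varepsilon+(I-Q)(x^K-x^*).
\end{equation}
Its intervals have asymptotic radius $z\sigma$, where
$z=\Phi^{-1}(1-\alpha/2)$, and they neglect the last term. For $\sigma>0$ this
term cannot vanish in mean square in our regime. Indeed, put
$s=\sigma/\sup_N\|A\|$. One can simulate $b$ from $x^*+sg$ with $g$ standard
normal, and the entries of $x^*$ are conditionally independent given that
vector. Hence every estimator $\hat x$ satisfies
\[
 \E\|(I-Q)(\hat x-x^*)\|^2\ge
 \|I-Q\|_F^2\;\E\operatorname{Var}(x_1^*\mid x_1^*+sg_1),
 \qquad \|I-Q\|_F^2\ge N-m .
\]

The follow-up \cite{H24} obtains conservative intervals by estimating the
remainder on additional labelled data from the test distribution. Bellec and
Tan \cite{BT} debias iterative algorithms in the proportional regime, for
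Gaussian designs and update functions fixed in advance. State evolution
\cite{BM,MP,RSF} describes message passing with prescribed matrices, and its
universality for incoherent matrices is studied in \cite{DSL,WZF}. Our
correction in Section~\ref{sec:ci} adapts the divergence-free construction of
\cite{MP,DSL}.

For trained networks there are generalization bounds \cite{SBR} and experiments
in which learned matrices reproduce analytic ones \cite{BSR,ALISTA}. Karan et
al.\ \cite{KSCE} prove a training guarantee when only scalar denoisers are
learned. Tensor programs \cite{YH} describe wide networks trained on a fixed
number of samples, while \cite{CCM} treats proportionally many samples and a
fixed number of hidden units.

For random, untrained weights, an entrywise nonlinearity is known to act on the
spectrum like a linear map plus independent noise \cite{PW,Pe}.
Theorem~\ref{thm:se} extends this Gaussian equivalence to weights computed from
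the data, and pairs it with a rule for the entries so that it can be iterated.
The proof uses graph matrices \cite{AMP}, the diagram viewpoint of \cite{JP},
and graph sums as in \cite{Male,MS,WZF}.

\section{The law of trained LISTA}\label{sec:main}

Convergence of an empirical law always means convergence in probability in the
Wasserstein-$2$ distance.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:background}, suppose that
$n_j/N\to\gamma_j\in(0,\infty)$ for every batch and that the run is regular.
Then the trained thresholds converge in probability to constants
$\bar\lambda_k$. For a single test signal, the empirical law of
$(x_i^*,u_i^1,\dots,u_i^{K+1})$, $i\le N$, converges to the law of
$(\xi,U_1,\dots,U_{K+1})$, where
\begin{equation}\label{eq:law}
 U_k=a_k\xi+\sum_{l<k}\bar\Gamma_{kl}\,\St_{\bar\lambda_l}(U_l)+Z_k .
\end{equation}
Here $\xi\sim\pi'$, and $Z$ is a centered Gaussian vector independent of $\xi$.
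The constants $\bar\lambda_k$, $a_k$, $\bar\Gamma_{kl}$, the covariance of $Z$,
and the limit of $L/N$ at every step are given by the finite recursion of
Section~\ref{sec:rules}. They depend on $A$ only through $\delta$ and $\mu$.
\end{theorem}

In particular, the test error $\|x^K-x^*\|^2/N$ converges to
$\E(\St_{\bar\lambda_K}(U_K)-\xi)^2$. The hit rate of the intervals of
\cite{H23}, that is, the fraction of covered entries, converges to
$\mathbb P(|U_{K+1}-\xi|\le z\sigma)$ whenever the boundary has probability
zero. Formula \eqref{eq:law} identifies three ways in which this limit can miss
$1-\alpha$: a gain $a_{K+1}\ne1$, a nonlinear memory of the earlier layers, and
a variance different from $\sigma^2$.

\section{Uncertainty quantification: corrected intervals}\label{sec:ci}

We remove from each layer its average linear response to the Gaussian part of
\eqref{eq:law}. Let $e_k$ be the unit vectors of $\R^K$. For $k=1,\dots,K$ and
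$l<k$, compute successively
\begin{equation}\label{eq:corr}
\begin{aligned}
 M_{kl}&=(I-W_kA)\Big(1_{l=k-1}I+\sum_{j=l+1}^{k-1}\beta_{k-1,j}
        (M_{jl}-\Gamma_{jl}I)\Big), &
 \Gamma_{kl}&=\tfrac1N\tr M_{kl},\\
 d_i^k&=1_{x_i^k\ne0}\Big(e_k+\sum_{l<k}\Gamma_{kl}(d_i^l-\beta_l)\Big), &
 \beta_k&=\tfrac1N\sum_i d_i^k\in\R^K,\\
 v^k&=u^k-\sum_{l<k}\Gamma_{kl}\,p^l, &
 p^k&=x^k-\sum_{l\le k}\beta_{kl}\,v^l .
\end{aligned}
\end{equation}
For example, $p^1=x^1-(\|x^1\|_0/N)u^1$. Put $p=\sum_kc_kp^k$, where $c$ is any
vector in a fixed bounded set. It may depend on the data; a natural choice
minimizes $\|b-Ap\|$. We apply \eqref{eq:deb} to $p$ in place of $x^K$:
\[
 \hat x=p+A^T(b-Ap),\qquad
 \hat\tau^2=\sigma^2+\frac{\|Q-I\|_F^2}{N}\cdot
            \frac{(\|b-Ap\|^2-m\sigma^2)_+}{N}.
\]

\begin{theorem}\label{thm:ci}
Assume the hypotheses of Theorem~\ref{thm:main} and $\sigma>0$. The empirical
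law of $(x_i^*,(\hat x_i-x_i^*)/\hat\tau)$ converges to
$\pi'\otimes\mathcal N(0,1)$. For every Borel set $B$ with $\pi'(B)>0$,
\[
 \frac{\#\{i:\ x_i^*\in B,\ |\hat x_i-x_i^*|\le z\hat\tau\}}
      {\#\{i:\ x_i^*\in B\}}\longrightarrow 1-\alpha
 \qquad\text{in probability.}
\]
\end{theorem}

The choices $B=\R$ and $B=\R\setminus\{0\}$ give the two hit rates measured in
\cite{H23}. The construction uses only $A$, $b$, $\sigma$ and the trained
parameters. It needs no calibration data, and it does not require the training
to have converged.

\section{Dependence on the number of training samples}\label{sec:n}

Write $|M|=\|M\|_F/\sqrt N$, and write $M\approx M'$ if $|M-M'|\to0$ in
probability. The next result describes both sides of the proportional regime.

\begin{theorem}\label{thm:ext}
Consider the training of Section~\ref{sec:training}.
\begin{enumerate}
\item[(i)] If $n/N\to0$, every trained $W_k$ is $\approx$ its initial value.
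\item[(ii)] If $n_j/N\to\infty$ for every batch and the run is regular, then
$W_k\approx\bar w_k(Q)A^T$ for deterministic continuous functions $\bar w_k$.
\end{enumerate}
\end{theorem}

For subsampled Hadamard matrices, $\bar w_k(Q)A^T$ is a multiple of $A^T$. With
abundant data, training the $mN$ weights of a layer by \eqref{eq:gd} thus
returns a single step size. This agrees with the observation of \cite{ALISTA}
that analytic weights can replace learned ones.

The recursion becomes one-dimensional for the following stage-wise variant,
which uses the divergence-free shrinkage of \cite{MP,RSF}. Fix thresholds
$\lambda_k>0$, and replace $\St_{\lambda_k}$ in \eqref{eq:lista} by
\[
 f_k(u)=\frac{\St_{\lambda_k}(u)-\chi_ku}{1-\chi_k}.
\]
Let the columns of $\bX$ and $\mathbf B$ be the training signals and
measurements, and put $\bX^0=0$ and $\ell=m/n$. Every layer is fitted on these
same $n$ pairs. With $\bE=\bX-\bX^{k-1}$ and $\bR=\mathbf B-A\bX^{k-1}$, set
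\begin{equation}\label{eq:ls}
 \widehat W=\Pi_\varrho(\bE\bR^+),\qquad
 \hat\theta=\tfrac1N\tr(\widehat WA),\qquad
 W_k=\widehat W/\hat\theta,\qquad
 \mathbf U^k=\bX^{k-1}+\frac{\widehat W\bR-\ell\bE}{\hat\theta(1-\ell)} .
\end{equation}
The last expression is the leave-one-out formula for least squares, with each
leverage replaced by $\ell$. Let $\chi_k$ be the fraction of entries of
$\mathbf U^k$ with modulus above $\lambda_k$, and put $\bX^k=f_k(\mathbf U^k)$.

\begin{theorem}\label{thm:ls}
Let $\pi'=\pi$ and $n/N\to\gamma\in(\delta,\infty)$. Assume that $\sigma>0$ or
that the smallest of the $m$ singular values of $A$ is bounded away from zero.
Fix $K$ and a sufficiently large $\varrho$. With independent $\xi\sim\pi$ and
$Z\sim\mathcal N(0,1)$, define $\nu_0=\E\xi^2$ and
\begin{equation}\label{eq:curve}
\begin{gathered}
 \theta_k=\int_{t>0}\frac{\nu_{k-1}t}{\nu_{k-1}t+\sigma^2}\,d\mu(t),\qquad
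 \tau_k^2=\nu_{k-1}\frac{1-\theta_k}{\theta_k}
          \Big(1+\frac{\delta}{(\gamma-\delta)\theta_k}\Big),\\
 \nu_k=\E\big(\bar f_k(\xi+\tau_kZ)-\xi\big)^2 ,
\end{gathered}
\end{equation}
where $\bar f_k$ is $f_k$ with $\chi_k=\mathbb P(|\xi+\tau_kZ|>\lambda_k)$. For
a test signal, the empirical law of $(x_i^*,u_i^k)$ in the network trained by
\eqref{eq:ls} converges to the law of $(\xi,\xi+\tau_kZ)$ for every $k\le K$.
\end{theorem}

Hence the intervals $u_i^k\pm z\tau_k$ have limiting hit rate $1-\alpha$, and
\eqref{eq:curve} gives their length in terms of measurements, depth and sample
size. For $\sigma=0$ we have $\theta_k=\delta$ and
\[
 \tau_k^2=\nu_{k-1}\Big(\frac1{\delta_{\rm eff}}-1\Big),\qquad
 \delta_{\rm eff}=\delta\,\frac{\gamma-\delta}{\gamma+1-2\delta}.
\]
This is the recursion for $\gamma=\infty$ with $\delta$ replaced by
$\delta_{\rm eff}$. At every depth, a finite training set therefore costs
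exactly as much as discarding a fraction $(N-m)/(n+N-2m)$ of the measurements.

\section{State evolution for matrices}\label{sec:se}

\subsection{The rules}\label{sec:rules}

Rows and columns have \emph{types}: signal (size $N$), measurement (size $m$),
or one of finitely many batches (size $n_j\sim\gamma_jN$). The \emph{shape} of
a matrix is its pair of types. From now on, the signal matrix $\bX_j$, the
noise matrix $\beps_j$ and all other matrices with one column per sample are
divided by $\sqrt N$. The signal law may depend on the batch.

A \emph{data matrix} has signal rows and batch columns. Its \emph{values} are
its entries multiplied by $\sqrt N$. We write $f\langle D_1,\dots,D_r\rangle$
for the data matrix obtained by applying $f$ to the values at each position.
If $M$ has equal row and column types, $\varphi(M)$ denotes the limit in
probability of its trace divided by its size. Orthogonality of data matrices
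refers to $\varphi(D^TD')$, the limiting mean product of their values.

\begin{theorem}\label{thm:se}
There is a class $\mathcal B$ of sequences of random matrices, each of bounded
spectral norm, on which $\varphi$ exists. It contains $A$, the identities, and
matrices equal to $\beps_j$ with probability tending to one. It is closed under
linear combinations, products, transposes, and continuous functions of
symmetric matrices. For each batch it contains two orthogonal linear spaces of
data matrices, called \emph{white matrices} and \emph{fields}. Calling the white
matrices and the noise matrices \emph{letters}, we have:
\begin{enumerate}
\item[(E)] The joint empirical law of the values of $\bX_j$ and finitely many
data matrices of batch $j$ in $\mathcal B$ converges. In the limit, the fields
are jointly Gaussian, centered, and independent of the signal.
\item[(S)] Let $\Xi$ be a letter. Let $P$ be a product of letters, copies of
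$A$, and their transposes, with the shape of $\Xi$. Then
\[
 \varphi(\Xi^TP)=\sum_{P=P_1\Xi'P_2}
   \varphi(\Xi^T\Xi')\,\varphi(P_1)\,\varphi(P_2),
\]
summed over the occurrences in $P$ of letters $\Xi'$ with that shape.
\item[(P)] Let $D$ be a data matrix built from $A$ and finitely many letters by
the operations of $\mathcal B$. Subtracting its projection onto the span of
those of these letters that have its shape leaves a field.
\item[(N)] Let $G_1,\dots,G_r$ be fields of batch $j$. Let $f$ be measurable,
odd, of at most linear growth, and almost surely continuous under the limit law
of $(\bX_j,G_1,\dots,G_r)$. Then $f\langle\bX_j,G_1,\dots,G_r\rangle$, minus
its projection onto the span of the $G_l$, is $\approx$ a white matrix. In
particular, $\bX_j$ is $\approx$ a white matrix.
\end{enumerate}
\end{theorem}

By cyclicity and transposition, (S) determines all limiting traces from $\mu$,
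the aspect ratios and the covariances of the letters. Matrices with Gaussian
entries that are i.i.d.\ across positions obey the same identity; this is their
asymptotic freeness from deterministic matrices \cite{BG,MSbook}. So traces can
be computed in the \emph{Gaussian model}, in which the letters are replaced by
such matrices with the same covariances, letters of different shapes being
independent.

\textbf{The recursion.}
Keep two descriptions of every data matrix: a matrix expression in $A$ and the
letters, and a scalar function of the signal and the fields. After a matrix
operation, the first description is known. Rule (P) supplies the second and
creates one field, whose covariances are traces given by (S). After an
entrywise operation, the second description is known. Rule (N) supplies the
first and creates one white matrix, whose covariances are finite-dimensional
integrals given by (E). Losses and threshold gradients are also integrals given
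by (E). Applying these steps to each forward pass, backward pass and update is
the recursion of Theorem~\ref{thm:main}. The dimension $N$ does not occur in it.

We prove Theorem~\ref{thm:se} in three steps. Using the quantile transform,
write $\bX_j=q_j\langle\Omega_j\rangle$, where $\Omega_j$ has i.i.d.\ standard
normal values and $q_j$ is odd. A \emph{term} is an expression built from $A$,
identities, the $\Omega_j$ and the noise matrices by linear combinations,
products, transposes, and odd entrywise polynomials of data matrices.

\subsection{Step 1: diagrams}

In this step there is no deterministic matrix. The \emph{sources} are the
$\Omega_j$, standard Gaussian matrices generating the noise, and an auxiliary
$m\times N$ matrix $\Omega_0$. Their entries are $\omega_{uv}/\sqrt N$ with
independent standard normal $\omega_{uv}$.

A \emph{diagram} $\da$ is a finite simple graph with typed vertices and two
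roots $s,t$, which may coincide. Only roots may be isolated. Each edge joins
two types that share a source and has an integer label $r\ge1$. The degree of a
vertex is the sum of its incident labels. With $|\da|$ the number of vertices
and $H_r$ the Hermite polynomials, put
\[
 M_\da(i,j)=N^{-(|\da|-1)/2}\sum_\iota\ \prod_{\text{edges }uv}
     H_{r(uv)}(\omega_{\iota(u)\iota(v)}).
\]
The sum is over injective, type-preserving assignments of indices with
$\iota(s)=i$ and $\iota(t)=j$. By Hermite orthogonality, $\E|M_\da|^2$ has a
positive finite limit, and the $(i,j)$ entries of non-isomorphic diagrams are
orthogonal. Call $\da$ \emph{admissible} if its vertices of odd degree are
exactly $s\ne t$, or if $s=t$ and there are none. We write $M\equiv M'$ if
$M-M'$ is a combination of finitely many admissible diagrams with coefficients
tending to zero.

\textbf{Matrix products.}
Let $\da,\da'$ be admissible. Expand $M_\da M_{\da'}$ according to which
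vertices of the two diagrams receive the same index. There are $q\ge1$ such
common vertices, including the summation index of the product. On doubled
edges, expand $H_rH_{r'}$ in Hermite polynomials. This preserves the parity of
all degrees, and an edge can disappear only if $r=r'$. Suppose that $y$ non-root
vertices become isolated; all of them are common. Summing them out leaves an
admissible diagram with a coefficient of order
\[
 N^{-(|\da|+|\da'|-2)/2}\,N^{y}\,N^{(|\da|+|\da'|-q-y-1)/2}=N^{(y-q+1)/2}.
\]
We claim that $y\le q-1$. Otherwise the left root of $\da$ is not common, and
no edge of $\da$ joins a common vertex to a non-common one. The non-common
vertices of $\da$ then form a graph with exactly one vertex of odd degree,
which is impossible. Thus all coefficients are bounded, and only $y=q-1$
contributes in the limit.

\textbf{Entrywise products.}
For the product of the values of two data diagrams, both roots are common and
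there is an additional factor $\sqrt N$. The coefficients have order
$N^{(y-q+2)/2}$ with $y\le q-2$, so they are bounded. A product of an odd
number of admissible diagrams contains only admissible diagrams. Consequently
both operations preserve bounded combinations of admissible diagrams and
respect $\equiv$.

\textbf{Leading terms.}
Call a diagram \emph{taut} if every non-root vertex lies on a simple path
between the roots. For $s=t$ this is a single vertex and gives an identity
matrix. An admissible taut diagram with $s\ne t$ is connected, and each of its
cut vertices separates the roots. It is therefore a concatenation
$\db_1\cdots\db_r$ of taut diagrams without cut vertices, called
\emph{blocks}. These are admissible, because every graph has an even number of
odd vertices. For $r\ge2$ we call the diagram a \emph{chain}. A chain has no
edge between its roots, and deleting its roots leaves a connected graph.

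For blocks $\db,\db_1,\dots,\db_r$ we claim that
\begin{equation}\label{eq:fock}
 M_\db M_{\db_1\cdots\db_r}\equiv M_{\db\db_1\cdots\db_r}
   +\varphi(M_\db M_{\db_1})\,M_{\db_2\cdots\db_r},
\end{equation}
where the last term is present only if $\db_1$ is $\db$ reversed. The first
term is the case $q=1$. In any other leading term, a nonempty set $Y$ of common
vertices is removed and one common vertex $c$ survives. All neighbors of $Y$
lie in $Y\cup\{c\}$. Since $\db-c$ is connected, it equals $Y$. The left root
of $\db$ is not removed, so it is $c$, and all edges of $\db$ cancel. In the
second factor, $Y\cup\{c\}$ is then a reversed copy of $\db$ that starts at the
left root and is attached to the rest only at $c$. It is thus the first block.
The coefficient depends only on $\db$ and $\db_1$. Taking traces for $r=1$
identifies it, because diagrams with distinct roots have zero diagonal.

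By \eqref{eq:fock}, the span of the admissible taut diagrams is, modulo
$\equiv$, the algebra generated by the blocks. It is also closed under odd
entrywise polynomials. Indeed, in a leading term of an entrywise product all
common non-root vertices are removed. They form whole components of the
interior of each factor, and what remains is taut. Normalized traces on this
span converge in $L^2$ to the coefficient of the identity. Iterating
\eqref{eq:fock} gives
\begin{equation}\label{eq:nc}
 \varphi(M_{\db_1}\cdots M_{\db_r})
 =\sum_{\text{noncrossing pairings}}\ \prod_{\text{pairs }k<l}
   \varphi(M_{\db_k}M_{\db_l}),
\end{equation}
where a pair contributes zero unless its blocks are reverses of each other.

Finally, consider the expected product of the values of several chains at one
position $(i,j)$. Each interior index must be used by at least two chains, and
in the leading terms it is used by exactly two. All edges at that index must be
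shared by these two chains. By connectedness, so are their entire interiors.
The limit is therefore the sum over pairings of the products of covariances.
Chains do not involve $\omega_{ij}$. Hence:
\begin{equation}\label{eq:wick}
 \text{the values of chains have jointly Gaussian limiting moments and are
 independent of }\omega_{ij}.
\end{equation}

\subsection{Step 2: the measurement matrix}

\begin{lemma}\label{lem:graph}
Let $A$ be incoherent, not necessarily normalized. Let $H$ be a connected
multigraph with even degrees. Orient its edges and label them by matrices
$p_e(Q)+E_e$, where $p_e$ is a polynomial and $\|E_e\|\to0$. Then
\[
 t(H)=\frac1N\sum_{\iota:V(H)\to[N]}\ \prod_{e=uv}
      \big(p_e(Q)+E_e\big)_{\iota(u)\iota(v)}
\]
converges to a polynomial in the moments of $\mu$ that depends only on $H$ and
the $p_e$.
\end{lemma}

\begin{proof}
We use induction on the number of edges. A single vertex is covered by
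\eqref{eq:inc}. Otherwise, a loop contributes a diagonal matrix
$\varphi(p_e(Q))I+o(1)$, which can be absorbed into an adjacent edge. A vertex
of degree two can be removed by multiplying its two labels. So assume that
there are no loops and that all degrees are at least four.

Let $V'$ be a minimal nonempty vertex set with at most two outgoing edges. It
has at least two vertices. All cuts are even, so each nonempty proper subset of
$V'$ has at least four outgoing edges. A partition of $V'$ into $r\ge2$ parts
is thus crossed by at least $2r-1$ edges. By the Tutte--Nash-Williams theorem
\cite{NW}, $2(r-1)$ crossing edges for every partition guarantee two
edge-disjoint spanning trees. Hence $V'$ carries two such trees and, by
counting, a further edge $e$.

Split the label of $e$ into $\varphi(p_e(Q))I$ and a matrix with entries
uniformly $o(1)$. The first part contracts $e$, and induction applies. For the
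second part, apply Cauchy--Schwarz to the two trees and sum from their leaves.
All labels have rows and columns of bounded norm, so for $a,a'\in V'$,
\[
 \Big|\sum_{\iota:V'\to[N]}w_{\iota(a)}w'_{\iota(a')}
      \prod_{\text{edges in }V'}(\text{label})_\iota\Big|
 \le o(1)\,\|w\|\,\|w'\|\qquad(w,w'\in\R^N).
\]
If $V'=V(H)$, take all-ones vectors to see that this part contributes $o(1)$.
Otherwise $V'$ and its two outgoing edges act as a single edge with a label of
norm $o(1)$. By induction the limit is the same as for the label $0$, namely
zero.
\end{proof}

Consider the expected product of one or two normalized traces of terms. After
expanding into monomials, it is a sum over indices placed on a multigraph whose
edges carry entries of $A$ or of sources. Signal vertices have even degree, and
measurement vertices have degree two or zero. Apply Wick's formula to the
sources. A pairing identifies vertices and removes all source edges. Each class
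of batch vertices gives a factor $n_j$. Each class of measurement vertices
gives a factor $m$ or an edge labelled $Q$. Signal degrees remain even. The
pairing therefore contributes
\[
 (c+o(1))\,N^{e}\prod_{\text{components }H}t(H),
\]
with $c>0$ and $e$ independent of $A$.

To see that $e\le0$, take $A=\Omega_0$. The total for the monomial is bounded
by Step~1. By Wick's formula again, each $\E\prod_Ht(H)$ is a sum of
nonnegative contributions, and pairing each edge $\Omega_0^T\Omega_0$ with
itself gives one that is bounded away from zero. So $e\le0$, and
Lemma~\ref{lem:graph} shows that the expectation converges to a polynomial in
the moments of $\mu$.

We identify these polynomials using the reference matrices
$A'=\Omega_0\,p(\Omega_0^T\Omega_0)$, where $p$ is a polynomial. They are
almost surely incoherent. We may average over them because, for a connected
graph without bridges, $|t(H)|$ is at most the product of the norms of its
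labels \cite{MS}. Their spectra are the images of the Marchenko--Pastur law
under $t\mapsto tp(t)^2$. That law has mass $1-\delta$ at zero and otherwise a
density on an interval away from zero. Every possible $\mu$ is compactly
supported with $\mu(\{0\})\ge1-\delta$, so it is a limit in moments of such
images. Thus \emph{a polynomial identity between the limits that holds for all
$A'$ holds for $A$}. Terms in $A'$ are covered by Step~1. As a first
consequence, normalized traces of terms in $A$ have vanishing variance, so
$\varphi$ exists on terms. Means of even polynomials in the values are such
traces too.

Define the \emph{white terms} and \emph{field terms} of each batch as the
smallest linear spaces closed under two constructions.
\begin{enumerate}
\item[(a)] For field terms $G_1,\dots,G_r$, $r\ge0$, and an odd polynomial $f$,
the term $f\langle\Omega_j,G\rangle-\sum_lc_lG_l$ is white. Here $c_l$ is the
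limiting mean of $\partial f/\partial G_l$ over the values.
\item[(b)] For a data matrix $P$ that is a product of $A$, noise matrices, white
terms and their transposes, the term
$P-\sum_{P=P_1\Xi P_2}\varphi(P_1)\varphi(P_2)\,\Xi$ is a field. The sum is
over the white factors $\Xi$ with the shape of $P$.
\end{enumerate}
By induction on its construction, every term is a matrix polynomial in $A$,
noise matrices and white terms. Likewise, every data term is a white term plus
a field term, and is an odd entrywise polynomial in $\Omega_j$ and field terms.

For $A'$, we claim that white terms are $\equiv$ combinations of blocks and
field terms are $\equiv$ combinations of chains. Assume this for the inputs of
a construction. The output of (a) is orthogonal to all chains, by
\eqref{eq:wick} and Gaussian integration by parts. The output of (b) is
orthogonal to all blocks, by \eqref{eq:nc}. Each output is $\equiv$ a
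combination of blocks and chains, so the claim follows. Hence, for $A'$, white
and field terms are orthogonal, (S) holds, and the even moments of the values
of $(\Omega_j,G)$ are Gaussian moments.

These statements are polynomial identities, and the coefficients in (a) and (b)
are polynomials in the moments of the spectrum. They therefore hold for $A$.
Odd moments of the values vanish too, since the mean value of a data term $D$
is at most $\|D\|/\sqrt{n_j}$ in modulus and $\|D\|^4\le\tr(D^TD)^2=O_P(N)$.
By the method of moments, the values of $(\Omega_j,G)$ converge, with all
moments, to a Gaussian vector. Its first coordinate is independent of the
others because $\Omega_j$ is white.

\subsection{Step 3: approximation}

Every term has the limiting singular value law of a polynomial in the Gaussian
model, and this law is compactly supported. Thus for large $c$,
\begin{equation}\label{eq:clip}
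 T-\Pi_cT\to0\quad\text{in probability, in every normalized Schatten norm of
 finite order.}
\end{equation}
For a white term the law is a scaled Marchenko--Pastur law, and any
$c>(1+\sqrt{\gamma_j})\varphi(T^TT)^{1/2}$ works.

Call $M$ \emph{approximable} if for every $\epsilon>0$ there is a term $T$ with
$\mathbb P(|M-T|>\epsilon)\to0$. Let $\mathcal B$ consist of the approximable
sequences whose spectral norm is bounded by a constant. Its white matrices and
fields are the members approximable by white terms and by field terms,
respectively. The existence of $\varphi$, the orthogonality and (E) pass to the
limit. Here $\bX_j$ is approximable, since odd polynomials approximate $q_j$ in
Gaussian $L^2$.

For closure under products, write
\[
 M_1M_2-T_1T_2=M_1(M_2-T_2)+(M_1-T_1)\Pi_cT_2+(M_1-T_1)(T_2-\Pi_cT_2).
\]
Choose $T_2$, then $c$, then $T_1$. The last summand vanishes by
\eqref{eq:clip} and H\"older's inequality. Closure under continuous functions
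follows from the Weierstrass theorem.

A white matrix is approximated by truncated white terms $\Pi_cT$ with one fixed
$c$, and products are continuous for $|\cdot|$ on spectral-norm balls. So (S)
and construction (b) extend to white matrices. The part subtracted in (b) is the
orthogonal projection, because fields are orthogonal to white matrices. This
proves (P) for polynomials, and uniform approximation gives the general case.

For (N), approximate $f(q_j(\omega),g)$ in Gaussian $L^2$ by an odd polynomial
$F(\omega,g)$. Choose field terms $G'$ so close to $G$ that $F(\omega,g')$ is
close to $F(\omega,g)$ in the joint Gaussian limit, and put
$T=F\langle\Omega_j,G'\rangle$. The values of $(\bX_j,G,T)$ converge in
Wasserstein-$2$ distance. The squared difference between $f$ and the value of
$T$ is almost surely continuous with quadratic growth. Hence
$|f\langle\bX_j,G\rangle-T|$ is small, and $f\langle\bX_j,G\rangle$ is
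approximable.

Let $D$ be this matrix minus its projection onto the $G_l$. Any other field is,
in the limit, a combination of the $G_l$ plus a Gaussian variable independent
of $(\omega,g)$. Thus $D$ is orthogonal to every field. Dropping the field part
of a term that approximates $D$ does not increase the limiting error, so $D$ is
approximable by white terms. Since $\Pi_c$ is $1$-Lipschitz for $|\cdot|$,
\eqref{eq:clip} gives $D\approx\Pi_cD$ for large $c$. The matrix $\Pi_cD$ is
white, which completes the proof of Theorem~\ref{thm:se}. \qed

\section{Proofs of the results on training}\label{sec:proofs}

We always add a test batch of $N$ columns with signal law $\pi'$. Limits for
this batch transfer to a single test signal as follows. Condition on the
trained parameters, and let $y$ be a finite family of vectors depending on
$(x^*,\varepsilon)$ with a bounded Lipschitz constant. For bounded Lipschitz
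$\psi$, the statistics $N^{-1}\sum_i\psi(y_i)$ and $\|y\|/\sqrt N$ are
$O(N^{-1/2})$-Lipschitz. Approximate the quantile map of $\pi'$ in $L^2$ by a
Lipschitz function and use the Gaussian Poincar\'e inequality. This shows that
their conditional variances tend to zero uniformly. The columns are
conditionally i.i.d., so one column has the same limits as the whole batch.

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:ci}}\label{sec:pf12}

\textbf{Training.}
On batch $j$, let $\mathbf U^k,\bX^k$ be the matrices of the forward pass and
put $\bR^k=A(\bX_j-\bX^{k-1})+\beps_j$. The backward pass starts from
$\mathbf Y^{k'}=\bX^{k'}-\bX_j$ and reads
\[
 \boldsymbol\Delta^k=\big(y\,1_{|u|>\lambda_k}\big)
     \langle\mathbf Y^k,\mathbf U^k\rangle,\qquad
 \mathbf Y^{k-1}=(I-W_kA)^T\boldsymbol\Delta^k,\qquad
 \nabla_{W_k}L=\frac N{n_j}\boldsymbol\Delta^k(\bR^k)^T .
\]
The threshold gradient $N^{-1}\partial_{\lambda_k}L$ is the mean of
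$-y\,1_{|u|>\lambda_k}\operatorname{sgn}u$ over the values.

We prove three statements by induction over the operations. The thresholds
converge in probability. Each weight matrix and each matrix of a pass is
$\approx$ a member of $\mathcal B$ built from $A$ and letters; we denote this
representative by a tilde. Each data matrix is also $\approx$ a function of the
signal and fields of the kind allowed in (N).

Multiplication by $A$ or by a weight matrix preserves $\approx$, because
\[
 |WD-\widetilde W\widetilde D|\le\|W\|\,|D-\widetilde D|
   +|W-\widetilde W|\,\|\widetilde D\| .
\]
Rule (P) then gives the entrywise description. The functions $\St_\lambda(u)$
and $y\,1_{|u|>\lambda}$ are odd and have linear growth. By regularity, they
are jointly continuous in their arguments and in $\lambda$ at almost every
limit point. By (E), we may replace their arguments by the representatives and
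$\lambda$ by its limit. Rule (N) then gives the matrix description. The loss
and the threshold gradient converge by (E) for the same reason.

For the update, let $\|\cdot\|_*$ be the nuclear norm. The inequality
$\|MM'\|_*\le\|M\|_F\|M'\|_F$ shows that $Y=W_k-\eta\nabla_{W_k}L$ differs by
$o_P(N)$ in nuclear norm from the same expression $\widetilde Y$ in the
representatives. Projections onto convex sets are firmly nonexpansive, so
\begin{equation}\label{eq:firm}
 \|\Pi_\varrho Y-\Pi_\varrho\widetilde Y\|_F^2
 \le\tr\big((Y-\widetilde Y)^T(\Pi_\varrho Y-\Pi_\varrho\widetilde Y)\big)
 \le2\varrho\,\|Y-\widetilde Y\|_* .
\end{equation}
Also $\Pi_\varrho\widetilde Y=\widetilde Yh(\widetilde Y^T\widetilde Y)$ with
the continuous function $h(t)=\min(1,\varrho/\sqrt t)$. This completes the
induction. The limit law of $\mathbf U^k$ does not depend on the current offset
of $\lambda_k$, and it has at most countably many point masses. This proves the
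claim about offsets in Section~\ref{sec:training}.

\textbf{The test signal.}
Put $W_{K+1}=A^T$ and extend the definitions of $M_{kl}$, $\Gamma_{kl}$ and
$v^k$ to $k=K+1$. Substituting \eqref{eq:corr} into \eqref{eq:lista} gives
\[
 v^k=L_kb+\sum_{l<k}(M_{kl}-\Gamma_{kl}I)\,p^l ,
\]
where $L_k$ and $M_{kl}$ are polynomials in $A$, the weights and earlier
coefficients. Assume inductively that the earlier coefficients converge. Run
\eqref{eq:corr} on the test batch with their limits, and assume that
$p^1,\dots,p^{k-1}$ then give white matrices, up to $\approx$.

The traces $\Gamma_{kl}$ converge to limits $\bar\Gamma_{kl}$. The
representatives of the weights contain no test letters. By (S) and (P), the
batch version of $v^k$ is therefore $\varphi(L_kA)$ times the signal plus a
field $G_k$. By \eqref{eq:corr}, $x_i^k$ is an odd Lipschitz function of
$(v_i^1,\dots,v_i^k)$. Regularity implies that this function is continuously
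differentiable near almost every limit point, with gradient $d_i^k$. Hence
$\beta_k$ converges to the expected gradient $\bar\beta_k$. By Gaussian
integration by parts, $\sum_l\bar\beta_{kl}G_l$ is the projection of $x^k$ onto
the fields $G_1,\dots,G_k$. Since the signal is white, (N) shows that $p^k$ is
white as well. This closes the induction. Finally,
\[
 u^k=v^k+\sum_{l<k}\Gamma_{kl}\Big(x^l-\sum_{j\le l}\beta_{lj}v^j\Big)
\]
has a limit of the form \eqref{eq:law}, which proves Theorem~\ref{thm:main}.

\textbf{The intervals.}
Fix $c$. Then $p-x^*$ is white, with some variance $\nu$, and
\[
 \hat x-x^*=(I-Q)(p-x^*)+A^T\varepsilon .
\]
Since $\varphi(I-Q)=0$, rules (S) and (P) show that this is a field, with
variance $\nu\,\varphi((I-Q)^2)+\sigma^2$. Rule (S) also gives
$\|b-Ap\|^2/N\to\nu+\delta\sigma^2$. So $\hat\tau^2$ converges to this
variance, and (E) gives the limit law. We have $\hat\tau\ge\sigma>0$, and both
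$\hat\tau$ and $\hat x/\sqrt N$ are $O_P(1)$-Lipschitz in $c$. A finite net
therefore makes the convergence uniform on bounded sets of $c$. For the hit
rates, approximate $1_B$ in $L^1(\pi')$ by bounded continuous functions and
control the error by the law of large numbers. \qed

\subsection{Proof of Theorem~\ref{thm:ext}}

(i) The gradient has rank at most $n$. So at most $n$ singular values exceed
$\varrho$ before the projection, and a step changes $W_k$ by a matrix of rank
at most $2n$ and norm at most $2\varrho$. Such a matrix is $\approx0$.

(ii) Suppose that before a step the weights have the stated form and the
thresholds converge. Select $J$ disjoint groups of $N$ samples from the current
batch, with $J$ fixed, and treat them as batches in Section~\ref{sec:pf12}.
That argument needs only representatives of the weights, and these are now
functions of $A$. Each matrix of a pass is then $\approx\sum_aM_a\Xi_a$, where
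the $\Xi_a$ are letters of its group and the $M_a$ are functions of $A$ that
are the same for all groups. In the Gaussian model, the average of
$\Xi_a\Xi_{a'}^T$ over the groups is within $O(J^{-1/2})$, for $|\cdot|$, of a
multiple of the identity, or of zero when the shapes differ. The gradient
$\nabla_J$ on the selected samples thus satisfies
\[
 N^{-1}\|\nabla_J-g(Q)A^T\|_*\le CJ^{-1/2}+o_P(1),
\]
with a continuous $g$ and a constant $C$ that do not depend on $J$.

The left side is at most a constant times one plus the mean squares of the
selected signals and noise. It is uniformly integrable, so the bound holds in
expectation. The full gradient is the average of $\nabla_J$ over all
selections, and the weights are symmetric functions of the samples in the
batch. By the triangle inequality, the full gradient obeys the same bound in
expectation. Now let $J\to\infty$. The same argument applies to the threshold
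gradients. Since $\Pi_\varrho$ preserves the form $w(Q)A^T$, \eqref{eq:firm}
completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:ls}}

Assume inductively that the training error $\bE$ and the test error $\bE'$
before layer $k$ are $\approx$ white matrices of variance $\nu=\nu_{k-1}>0$.
This holds for $k=1$. We have $\bR=A\bE+\beps$, and the test residual $\bR'$ has
the same form. Write $\theta=\theta_k$.

We first compute in the Gaussian model. Put $C=\nu AA^T+\sigma^2I$ and
$W_*=\nu A^TC^{-1}$, so that $\varphi(W_*A)=\theta$. Then
$\bE=W_*\bR+\bE^\perp$, with $\bE^\perp$ independent of $\bR$. The two summands
have mean squared values $\nu\theta$ and $\nu(1-\theta)$. Thus
$\bE\bR^+=W_*+\bE^\perp\bR^+$ and $\varphi(\bE\bR^+A)=\theta$. The training and
test predictions are
\[
 D=\frac{\bE\bR^+\bR-\ell\bE}{1-\ell}
  =W_*\bR+\bE^\perp\frac{\bR^+\bR-\ell I}{1-\ell},
 \qquad D'=W_*\bR'+\bE^\perp\bR^+\bR' .
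\]
The matrix $\bR^+\bR$ is a projection of rank $m$. The inverse Wishart formula
gives $N^{-1}\tr(C(\bR\bR^T)^{-1})\to\delta/(\gamma-\delta)$, which is also the
limit of $\ell/(1-\ell)$. Consequently
\begin{equation}\label{eq:mom}
 \varphi(D^T\bE)=\varphi(D'^T\bE')=\nu\theta,\qquad
 \varphi(D^TD)=\varphi(D'^TD')
   =\nu\theta+\nu(1-\theta)\frac{\delta}{\gamma-\delta}.
\end{equation}

Next we justify the pseudoinverse for the actual matrices. In the Gaussian
model, the spectrum of $\bR\bR^T$ stays above some $2c>0$ with probability
tending to one. Using representatives in $\mathcal B$, put
$\widetilde W=\widetilde\bE\widetilde\bR^T
\max(\widetilde\bR\widetilde\bR^T,c)^{-1}$, where the maximum acts on
eigenvalues. Write $M\simeq M'$ if $M-M'$ is a matrix of rank $o_P(N)$ plus a
matrix of norm $o_P(1)$. This relation is implied by $\approx$, and implies
$\approx$ for bounded matrices. It is preserved by products when the
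representatives are bounded. It is preserved by pseudoinversion when the
representative has a bounded inverse, because $(F+F')^+-F^{-1}$ has rank at
most $2\operatorname{rank}F'$. By (S), only $o_P(N)$ eigenvalues of
$\widetilde\bR\widetilde\bR^T$ lie below $c$. Hence
$\bE\bR^+=\bE\bR^T(\bR\bR^T)^+\simeq\widetilde W$. For
$\varrho>\sup\|\widetilde W\|$, the projection changes only $o_P(N)$ singular
values, and so $\widehat W\approx\widetilde W$.

Therefore $\hat\theta\to\theta$, and \eqref{eq:mom} holds for the actual
predictions. Each of them involves just one white letter of its own batch. By
(P), both $D/\theta-\bE$ and $D'/\theta-\bE'$ are $\approx$ fields, with
variance
\[
 \theta^{-2}\Big(\nu\theta+\nu(1-\theta)\frac{\delta}{\gamma-\delta}\Big)-\nu
 =\tau_k^2>0 .
\]
On both batches, the preactivation is thus the signal plus a field of variance
$\tau_k^2$, and $\chi_k$ has the stated limit. Since
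$\E[Z\bar f_k(\xi+\tau_kZ)]=0$, rule (N) shows that the new errors are again
white. Their variance is $\nu_k$, which is positive because $\xi$ is not a
function of $\xi+\tau_kZ$. \qed

\section{Conclusion}

Under the assumptions of Section~\ref{sec:background}, the training of LISTA on
proportionally many samples has a deterministic limit. This limit gives the law
of the trained network and leads to intervals with exact asymptotic hit rates.
For the least-squares variant it also gives an explicit exchange rate between
training samples and measurements. The proofs use the symmetry of the signal
law and the projection of the weights. They do not cover small batches, a
number of steps growing with the dimension, or the Adam optimizer used in the
experiments of \cite{H23}.

\end{document}
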